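# The Fan-in Threshold for Learning Majority of Parity of $b$-Literals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N=n\log b$. Atıcı and Servedio showed that $\mathrm{poly}(N)$-way Majority of $r$-way Parity of $b$-literals over $[b]^n$ is efficiently learnable, with membership queries under the uniform distribution, when $r=O(\log N/\log\log N)$. We ask how far this bound can be raised when literals may share variables, and prove the following.

- At $r=\omega(\log N)$, a single Parity gate defeats every efficient statistical learner, even one that averages over arbitrarily correlated tuples of queries. This is unconditional.
- This threshold is exact: $r=O(\log N)$ is achieved by such a learner, and by the Generalized Harmonic Sieve. The reason is that every function of $r$ literals has a $2^{-r}$-approximator of Fourier $L_1$ norm $2^{O(r)}$, however the literals depend on one another.
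- If Goldreich's generator is secure on expanders, then no efficient algorithm of any kind reaches $r=N^{\eta}$, for any constant $\eta>0$.

## 1 Introduction

### 1.1 Motivation

A $b$-literal tests whether $zx_i \bmod b$ lies in an interval of $[b]=\{0,\dots,b-1\}$. Majority of Parity of $b$-literals is the central class in the work of Atıcı and Servedio [AS], who derive their results on unions of rectangles from it. Their bounds on the dimension of a rectangle come from bounds on the fan-in $r$ of the Parity gates.

For simplicity, [AS] assume that the literals entering a gate use distinct variables, and they note that their results do not need this. We work without the assumption. The class is then rich even for $n=1$: an And of $r$ literals is a Bohr set of rank $r$ in $\mathbb Z_b$, with arbitrary centres and widths. Its literals can be highly dependent, in ways governed by the additive relations among their multipliers.

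### 1.2 Previous results

**Algorithms.** The Generalized Harmonic Sieve (GHS) of [AS] combines Jackson's Harmonic Sieve [J] with the Fourier search of Akavia, Goldwasser and Safra [AGS]. It was shown to be efficient for $r=O(\log N/\log\log N)$ and for $r=O(\log N/\log\log b)$. Both analyses pay a logarithmic factor in Fourier $L_1$ norm for each literal. We know of no better published bound for this class, and of no superpolynomial lower bound for it with membership queries.

**Statistical lower bounds.** Kearns's statistical query model [K] has been extended to reweighted distributions [BF], to tuples of independent examples [BKW], and to noise-correlated pairs [R]. The model used here allows tuples with any correlations. In particular it can carry out the Fourier search, so the classical hard instance, a hidden character [BFJ+], is easy for it.

**Cryptographic lower bounds.** Goldreich's generator [Go] yields pseudorandom functions in $\mathsf{TC}^0$ [AR] and many hardness results for learning from random examples [DV]. Oliveira, Santhanam and Tell [OST] observed that on an expander with a simple neighbour function, its output is the truth table of a simple circuit. Section 6 uses their observation.

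### 1.3 Our techniques and results

We start with the lower bound. Informally, a $k$-point query returns the average of a test applied to $k$ labelled points, each uniformly distributed. Its weight is the $L_1$ norm of the test (see Definition 2.1).

**Theorem 1.1.** *Let $b$ be prime and $n=1$. There is a distribution over $r$-way Parities $F$ of $b$-literals with the following property. Suppose a statistical learner makes $q$ queries of tolerance $\tau$, each with at most $k$ points and weight at most $\Lambda\ge1$. Then, for suitable valid answers, its hypothesis has accuracy above $(1+\tau)/2$ with probability at most*
$$\frac{q+1}{\tau^2}\left(\frac{k^2}{b}+\Lambda^2e^{-r/64}\right).$$
*In particular, no efficient statistical learner even weakly learns this class when $r=\omega(\log N)$.*

This leaves a factor of $\log\log N$ above the bound of [AS]. We close that gap.

**Theorem 1.2.** *Consider $s$-way Majority of $t$-way Or of disjoint gates, each an arbitrary Boolean function of $r$ $b$-literals. This class is learnable in time $\mathrm{poly}(N,s,t,2^r,1/\epsilon)$, both by GHS and by a statistical learner using $2$-point queries.*

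Thus Theorems 1.1 and 1.2 and Corollary 1.4 of [AS] all hold with $r=O(\log N)$. For Majority of Parity, $\Theta(\log N)$ is exactly the largest fan-in that statistical learners can handle.

Theorem 1.2 rests on the following structural result, which is our main technical contribution.

**Theorem 1.3.** *Let $h:[b]^n\to[-1,1]$ be any function of $r$ $b$-literals, and let $K\ge128$ be an integer. There is a real function $g$ with $|h-g|\le1$ everywhere such that*
$$\Pr[g\ne h]\le2^{-rK/4}\qquad\text{and}\qquad L_1(g)\le(12K)^{3r}.$$

This is optimal up to the constant in the exponent (Section 3.4). At error $2^{-r}$ it gives norm $2^{O(r)}$, whereas smoothing each literal separately gives $r^{O(r)}$.

The proof splits each literal into dyadic scales and discards rare combinations of scales. For independent literals this is the familiar hyperbolic cross truncation. With shared variables, many literals can be at fine scales simultaneously. We control this with a VC-dimension argument: a set of large measure that is confined to a small box of the torus shatters few coordinates. This is similar in spirit to Chang's theorem [C], which we do not use.

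Finally we turn to unrestricted algorithms.

**Theorem 1.4.** *Suppose Assumption 2.5 holds, and fix constants $\eta>0$ and $\epsilon<1/2$. No efficient membership query algorithm learns $N$-way Majority of $N^\eta$-way Parity of $b$-literals to error $\epsilon$. This holds even if all literals use the same variable.*

### 1.4 Organization

Section 2 gives definitions and tools. Section 3 proves Theorem 1.3, and Section 4 deduces Theorem 1.2. Sections 5 and 6 prove the two lower bounds and can be read independently of Sections 3 and 4.

## 2 Preliminaries

### 2.1 The learning models

Boolean functions take values in $\{-1,1\}$, with $-1$ meaning True. Logarithms are to base 2, and unspecified probabilities are uniform.

A membership query learner evaluates the target $f$ at points of its choice. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. It is *efficient* if both learning and evaluating the hypothesis take time $\mathrm{poly}(N,1/\epsilon,\log(1/\delta))$.

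**Definition 2.1.** A *$k$-point query* consists of:

- a distribution over tuples $\mathbf x=(x^1,\dots,x^k)$ in which each $x^i$ is uniform on $[b]^n$;
- for each $\mathbf x$, a function $\phi_{\mathbf x}:\{-1,1\}^k\to[-1,1]$.

Its *value* is $Q(f)=\mathbf E[\phi_{\mathbf x}(f(x^1),\dots,f(x^k))]$. Its *weight* is the maximum, over $\mathbf x$, of the sum of the absolute coefficients of $\phi_{\mathbf x}$ as a multilinear polynomial.

A *statistical learner* accesses $f$ only through such queries, each answered to within a tolerance $\tau$. It is *efficient* if its running time, $k$, the weights and $1/\tau$ are all $\mathrm{poly}(N,1/\epsilon)$.

The weight is at most $2^{k/2}$, so every test on $O(\log N)$ labels is allowed. A product of any number of labels, as in a Gowers norm, has weight 1.

### 2.2 The functions we study

A *basic $b$-literal* equals some $\sigma\in\{-1,1\}$ on a nonempty interval of $[b]$ and $-\sigma$ elsewhere. A *$b$-literal* has the form $\ell'(zx_i\bmod b)$, where $\ell'$ is basic and $\gcd(z,b)=1$. Literals may share variables.

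Parity is multiplication. Gates are *disjoint* if no input makes two of them True. We assume that the inputs of a Majority gate never sum to zero, which can be arranged by duplicating them and adding a constant.

### 2.3 Harmonic analysis

We identify $[b]^n$ with $G=\mathbb Z_b^n$ and write $\mathbb T=\mathbb R/\mathbb Z$. The characters of $G$ are $\chi_\alpha(x)=e^{2\pi i\langle\alpha,x\rangle/b}$. We put $\hat g(\alpha)=\mathbf E[g\overline{\chi_\alpha}]$ and $L_1(g)=\sum_\alpha|\hat g(\alpha)|$. This norm is submultiplicative. For real $g$ and any distribution $\mathcal D$,
$$|\mathbf E_{\mathcal D}[fg]|\le L_1(g)\max_\alpha|\mathbf E_{\mathcal D}[f\overline{\chi_\alpha}]|.\tag{1}$$
We call $\mathcal D$ *$\kappa$-smooth* if $\mathcal D(x)\le\kappa/b^n$ for all $x$.

### 2.4 Additional tools

**Theorem 2.2** ([AS, Corollary 3.3]). *Suppose that under every $\mathrm{poly}(1/\epsilon)$-smooth distribution, some character has correlation at least $\gamma$ with $f$ in absolute value. Then GHS learns $f$ in time $\mathrm{poly}(N,1/\epsilon,1/\gamma)$.*

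**Lemma 2.3** (Discriminator Lemma [HMP+]). *If $f$ is the Majority of $h_1,\dots,h_s$, then for every $\mathcal D$ some $i$ has $|\mathbf E_{\mathcal D}[fh_i]|\ge1/s$.*

A set $X$ *shatters* a list of yes/no questions if every combination of answers occurs at some point of $X$.

**Lemma 2.4** (Sauer–Shelah [Sa]). *Consider at most $m$ questions and a real number $0<D\le m$. If $X$ shatters no list of more than $D$ of them, then at most $(em/D)^D$ answer vectors occur on $X$.*

Consider a hypergraph on $\nu$ vertices whose edges are ordered $d$-tuples of distinct vertices. Call it an *expander* if every $k\le\nu^{0.99}$ edges cover at least $0.9dk$ vertices. Given a predicate $P:\{-1,1\}^d\to\{-1,1\}$, Goldreich's generator maps a uniform seed $y\in\{-1,1\}^\nu$ to the string $(P(y|_e))_e$ indexed by the edges.

**Assumption 2.5.** For every constant $c$ there are arbitrarily large constants $d$, each with a predicate $P$, such that the following holds. On every sequence of expanders with at most $\nu^c$ edges, circuits of size $\mathrm{poly}(\nu)$ distinguish the generator's output from uniform with advantage $o(1)$.

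Assumptions of this form go back to [Go]; see [AR, AK] for pseudorandomness versions. Ours needs only constant locality and polynomial stretch. It does concern all expanders, whereas [DV] assume security only on random hypergraphs. It is used only for Theorem 1.4.

## 3 Approximating functions of $b$-literals

In this section we prove Theorem 1.3. Fix literals $\ell_1,\dots,\ell_r$. We may assume they are nonconstant, since a constant literal can be replaced by one that $h$ ignores.

### 3.1 Setting the stage

Suppose $\ell_j$ tests whether $zx_i\bmod b\in[\alpha,\beta]$. The map $\theta_j(x)=zx_i/b\bmod 1$ is a homomorphism from $G$ to $\mathbb T$. The points $(\alpha-\frac12)/b$ and $(\beta+\frac12)/b$ cut $\mathbb T$ into two open arcs. One of these arcs contains $\theta_j(x)$, and it determines $\ell_j(x)$.

Split each arc into two *halves*, assigning the midpoint to either one. In an arc of length $\lambda$, a point has *depth* $k\ge1$ if its distance to the nearer end lies in $(\lambda2^{-k-1},\lambda2^{-k}]$. The *type* of $x\in G$ records, for each $j$, the depth $k_j(x)$ of $\theta_j(x)$ and which of the four halves contains it.

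The *knots* of an arc are its points at distance $\lambda2^{-k}$ from an end, for $k\ge1$. The *hat* of a knot equals 1 there, vanishes at the other knots and outside the arc, and is linear between consecutive knots. The hats sum to 1 on the two arcs. On the points of a given half and depth, only two hats can be nonzero.

**Lemma 3.1.** *Every hat $\psi$ for $\ell_j$ satisfies $L_1(\psi\circ\theta_j)\le3/2$.*

*Proof.* For $w\le1/4$, the function $\Delta_w(u)=\max(0,1-|u|/w)$ on $\mathbb T$ is a positive multiple of the autocorrelation of an interval. Its Fourier coefficients are therefore nonnegative and sum to $\Delta_w(0)=1$. Up to translation and reflection, each hat is $\Delta_w(u)$ or $\Delta_w(u)+\frac12\Delta_w(u-w)$. Finally, a character of $\mathbb T$ composed with $\theta_j$ is a character of $G$. ∎

### 3.2 Few types cover almost all of the domain

The next lemma is where the group structure replaces independence.

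**Lemma 3.2.** *Let $\theta=(\theta_1,\dots,\theta_d):G\to\mathbb T^d$ be a homomorphism. Let $B=I_1\times\dots\times I_d$, where each $I_j$ is an interval of length at most $\xi\le1/4$, cut into a left part and a right part. If $\theta(G)$ meets all $2^d$ resulting sub-boxes, then $\Pr[\theta(x)\in B]\le(3\xi)^d$.*

*Proof.* Let $\Gamma\subseteq\frac1b\mathbb Z^d$ be the group of vectors whose reduction mod 1 lies in $\theta(G)$. Subtracting points in opposite sub-boxes gives, for each $\sigma\in\{-1,1\}^d$, a vector $v^\sigma\in\Gamma$ with
$$0<\sigma_jv^\sigma_j\le\xi\quad\text{for all }j.$$

We claim that every coset of $\Gamma$ in $\mathbb R^d$ contains a vector of sup norm at most $\xi$. Let $y$ have least norm in its coset, and suppose $\|y\|_\infty>\xi$. Choose $\sigma$ with $\sigma_jy_j\ge0$ for all $j$. If $|y_j|\ge|v^\sigma_j|$ then $|y_j-v_j^\sigma|<|y_j|$. Otherwise $|y_j-v_j^\sigma|\le\xi$. Hence $\|y-v^\sigma\|_\infty<\|y\|_\infty$, a contradiction.

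Let $B^+$ be $B$ with each interval extended by $\xi$ at both ends. By the claim, for every $y\in\mathbb T^d$ the box $B^++y$ contains a translate of $B$ by an element of $\theta(G)$. The distribution of $\theta(x)$ is invariant under such translations, so
$$\Pr[\theta(x)\in B]\le\Pr[\theta(x)\in B^++y].$$
The average of the right side over $y\in\mathbb T^d$ is the volume of $B^+$, which is at most $(3\xi)^d$. ∎

**Lemma 3.3.** *For every integer $K\ge128$, some set of at most $(8K)^{3r}$ types accounts for all but a $2^{-rK/4}$ fraction of $G$.*

*Proof.* Put $K_i=2^iK$. Two points lie in the same *level-$i$ cell* if, for each $j$, they have the same half and the same truncated depth $\min(k_j,K_i)$. There are at most $(4K)^r$ cells at level 0, and each level refines the previous one. Call a cell *heavy* if its measure is at least $2^{-rK/2}$, and *light* otherwise.

Let $X$ be a heavy level-$i$ cell, and let $J$ be the set of $j$ with $k_j\ge K_i$ on $X$. The level-$(i+1)$ cell of $x\in X$ is determined by the questions
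$$\text{“is }k_j(x)\ge k\text{?”}\qquad(j\in J,\ K_i<k\le2K_i).$$
There are at most $rK_i$ such questions.

Suppose $X$ shatters $d$ of them. Questions with the same $j$ are nested, so these $d$ questions involve distinct indices. For each such $j$, the points of the relevant half with depth at least $K_i$ form an interval of length at most $2^{-K_i}$. This interval contains $\theta_j(X)$, and the question cuts it into a left and a right part. Lemma 3.2 gives
$$2^{-rK/2}\le\Pr[X]\le(3\cdot2^{-K_i})^d\le2^{-K_id/2}.$$
Thus $d\le r/2^i$. By Lemma 2.4, $X$ splits into at most $(e4^iK)^{r/2^i}$ cells at the next level.

Start from the level-0 cells and repeatedly split the heavy ones, stopping when $K_i$ exceeds every depth that occurs on $G$. The resulting partition has at most
$$(4K)^r\prod_{i\ge0}(e4^iK)^{r/2^i}=(4K)^r(4eK)^{2r}\le(8K)^{3r}$$
parts. Each part is light or consists of a single type. The light parts have total measure at most $(8K)^{3r}2^{-rK/2}$. This is at most $2^{-rK/4}$, because $(8K)^3\le2^{K/4}$ for $K\ge128$. ∎

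### 3.3 Constructing the approximator

*Proof of Theorem 1.3.* Choosing one hat $\psi_j$ for each literal gives a product $\Psi=\prod_j\psi_j\circ\theta_j$. These products are nonnegative and sum to 1 on $G$. All the literals are constant on the support of $\Psi$, so $h\Psi=c_\Psi\Psi$ for a constant with $|c_\Psi|\le1$.

Keep those $\Psi$ that are nonzero at some point whose type is in the set from Lemma 3.3. At most $2^r$ products are kept per type. Define
$$g=\sum_{\Psi\text{ kept}}c_\Psi\Psi=h\sum_{\Psi\text{ kept}}\Psi.$$
Then $|h-g|\le1$ everywhere, and $g=h$ on all the selected types. By Lemma 3.1,
$$L_1(g)\le(8K)^{3r}\,2^r\,(3/2)^r\le(12K)^{3r}.\qquad∎$$

**Corollary 3.4.** *For $h$ as above and $0<\delta<1$, there is a real $g$ with $\mathbf E|h-g|\le\delta$ and $L_1(g)\le2^{32r}/\delta$.*

*Proof.* Put $u=\log(1/\delta)$ and $K=128+\lceil4u/r\rceil\le129(1+\frac{u}{32r})$. Then $2^{-rK/4}\le\delta$ and $(12K)^{3r}\le1548^{3r}e^{3u/32}\le2^{32r+u}$. ∎

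### 3.4 The bound is sharp

Let $A$ and $b>2A$ be even. Let $h$ be the Parity of the literals $x_j<b/2$ for $j=1,\dots,r$. At each odd frequency $a$ with $|a|<A$, one such literal has a coefficient of magnitude
$$\frac2{b|\sin(\pi a/b)|}\ge\frac2{\pi|a|}.$$
If $\mathbf E|h-g|\le A^{-r}$, then each coefficient of $g$ is within $A^{-r}$ of that of $h$. Summing over the $A^r$ tuples of these frequencies gives $L_1(g)\ge(\frac2\pi\ln A)^r-1$. Taking $A=2^{\lfloor K/4\rfloor}$ shows that Theorem 1.3 requires norm $K^{\Omega(r)}$.

## 4 Learning with logarithmic fan-in

### 4.1 A correlated character exists

**Lemma 4.1.** *Let $f$ be as in Theorem 1.2, and let $\mathcal D$ be $\kappa$-smooth. Then some $\alpha$ satisfies*
$$|\mathbf E_{\mathcal D}[f\overline{\chi_\alpha}]|\ge\frac1{18s^2t^2\kappa\,2^{32r}}.$$

*Proof.* By Lemma 2.3, some Or gate $h$ has $|\mathbf E_{\mathcal D}[fh]|\ge1/s$. By disjointness, $h=1-2\sum_{i\le t}h_i$, where each $h_i$ is a $\{0,1\}$-valued function of $r$ literals.

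Approximate each $h_i$ by $g_i$ using Corollary 3.4 with $\delta=1/(4st\kappa)$, and put $g=1-2\sum_ig_i$. Then $\mathbf E_{\mathcal D}|h-g|\le1/(2s)$, so $|\mathbf E_{\mathcal D}[fg]|\ge1/(2s)$. Also $L_1(g)\le9st^2\kappa2^{32r}$. Now apply (1). ∎

### 4.2 A sieve using 2-point queries

To match Theorem 1.1, we check that the sieve can be run in the statistical model. The ingredients are standard: logistic boosting and the Fourier search of [KM, AGS].

**Lemma 4.2.** *Let $u(x)\in[-1,1]$ be efficiently computable from $(x,f(x))$, and let $0<\zeta<1$. Using $2$-point queries of tolerance $\zeta^2/16$, one can find in time $\mathrm{poly}(N,1/\zeta)$ a list containing every $\alpha$ with $|\hat u(\alpha)|\ge\zeta$.*

*Proof.* Let $\lambda$ be a power of two. A *block* at stage $(i,\lambda)$ consists of the frequencies with a prescribed prefix $(\beta_1,\dots,\beta_{i-1})$ and with $a\le\alpha_i<a+\lambda$, where $a\in[b]$ is a multiple of $\lambda$. Put $\beta=(\beta_1,\dots,\beta_{i-1},a,0,\dots,0)$ and $m=\lceil b/(6\lambda)\rceil$.

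Draw $x$ uniformly, and independently draw $y$ as follows. Its first $i-1$ coordinates are uniform, $y_i$ is the difference of two independent uniform elements of $\{0,\dots,m-1\}$, and its other coordinates are zero. A 2-point query estimates
$$W=\mathbf E\big[u(x)u(x+y)\,\mathrm{Re}\,\chi_\beta(y)\big]=\sum_{\alpha\text{ with this prefix}}|\hat u(\alpha)|^2\,\Phi(\alpha_i-a),$$
where $\Phi(v)=\big|\frac1m\sum_{j<m}e^{2\pi ijv/b}\big|^2$.

For $0\le v<\lambda$, all the phases lie in $[0,\pi/3]$, so $\Phi(v)\ge1/4$. A block containing a desired frequency therefore has $W\ge\zeta^2/4$.

The geometric series gives $\Phi(v)\le\min(1,(3\lambda/\|v\|)^2)$, where $\|v\|$ is the distance from $v$ to $b\mathbb Z$. By Parseval's identity, the values $W$ of all blocks at one stage sum to $O(1)$.

Keep the blocks whose estimate is at least $3\zeta^2/16$. This retains every desired frequency and only $O(\zeta^{-2})$ blocks. Split the kept blocks by halving $\lambda$, and move to the next coordinate once $\lambda=1$. After $O(N)$ stages the blocks are single frequencies. ∎

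*Proof of Theorem 1.2.* The claim for GHS follows from Lemma 4.1 and Theorem 2.2.

For the statistical learner, let $\gamma$ be the bound of Lemma 4.1 with $\kappa=4/\epsilon$, and put $\zeta=\epsilon\gamma/4$. Maintain a real function $p$, initially zero, and let $w=1/(1+e^{fp})$. One query certifies either $\mathbf E[w]\le\epsilon/2$ or $\mathbf E[w]\ge\epsilon/4$.

In the first case, output $\mathrm{sign}(p)$. Its error is at most $\epsilon$, since $w\ge1/2$ wherever it errs.

In the second case, the distribution proportional to $w$ is $\kappa$-smooth. So $u=wf$ has a Fourier coefficient of magnitude at least $\zeta$. Run Lemma 4.2. For each listed $\alpha$, estimate the correlations of $u$ with $\pm\mathrm{Re}\,\chi_\alpha$ and $\pm\mathrm{Im}\,\chi_\alpha$ to within $\zeta/10$. The function $v$ with the largest estimate satisfies $\mathbf E[uv]\ge\zeta/\sqrt2-\zeta/5\ge\zeta/2$. Replace $p$ by $p+\zeta v$.

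The second derivative of $\ln(1+e^{-z})$ is at most $1/4$. Each update therefore lowers $\mathbf E[\ln(1+e^{-fp})]$ by at least $\zeta^2/2-\zeta^2/8$. This potential starts at $\ln2$ and is nonnegative, so there are $O(\zeta^{-2})$ updates. ∎

## 5 A lower bound at fan-in $\omega(\log N)$

The function of Section 3.4 already has exponentially small Fourier coefficients, but it is easily learned one variable at a time. To defeat all statistical learners, we put all the literals on one variable and give them random multipliers.

### 5.1 A random Parity has small bias

Let $b$ be prime. For $u,y\in[b]$, put $T_u(y)=-1$ if $y<u$ and $T_u(y)=1$ otherwise. A *random literal* is
$$\ell(x)=\sigma\,T_u(zx\bmod b)\,T_v(zx\bmod b),$$
where $\sigma\in\{-1,1\}$, $u,v\in[b]$ and $z\in[b]\setminus\{0\}$ are independent and uniform. This is always a $b$-literal.

Let $F$ be the product of $r$ independent random literals, and write $F_A=\prod_{x\in A}F(x)$. We show that the entire truth table of $F$ has small bias in the sense of [NN].

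**Lemma 5.1.** *Every nonempty $A\subseteq[b]$ satisfies $|\mathbf E[F_A]|\le e^{-r/64}$.*

*Proof.* By independence, it suffices to show $|\mathbf E[\ell_A]|\le63/64$. If $|A|$ is odd, the sign $\sigma$ makes this expectation zero. Let $|A|=2m$. Then
$$\mathbf E[\ell_A]=\mathbf E_z\Big[\big(\mathbf E_u[S_z(u)]\big)^2\Big],\qquad S_z(u)=\prod_{x\in A}T_u(zx\bmod b).$$
The points of $zA$ divide the cycle $\mathbb Z_b$ into $2m$ gaps. The function $S_z$ is constant on each gap and alternates in sign from one gap to the next.

Call a gap *short* if its length is at most $w=(b-1)/(16m)$. Each short gap gives a different ordered pair $x\ne x'$ in $A$ with $z(x'-x)\bmod b\in[1,w]$. Since $z(x'-x)$ is a uniform nonzero residue, the expected number of short gaps is at most $4m^2w/(b-1)=m/4$.

With probability at least $1/2$, there are thus at most $m/2$ short gaps. In that event, each sign occupies at least $m/2$ gaps longer than $w$. Their total length is at least $(b-1)/32\ge b/64$, so $|\mathbf E_u[S_z(u)]|\le31/32$. Hence
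$$0\le\mathbf E[\ell_A]\le\tfrac12+\tfrac12\cdot\tfrac{31}{32}=\tfrac{63}{64}.\qquad∎$$

### 5.2 Statistical queries reveal almost nothing

The rest is a second moment argument in the style of [BFJ+].

*Proof of Theorem 1.1.* Fix a query. For each tuple $\mathbf x$, expand its test as a polynomial in the truth table:
$$\phi_{\mathbf x}(F(x^1),\dots,F(x^k))=\sum_{A\subseteq\{x^1,\dots,x^k\}}c_{\mathbf x}(A)F_A.$$
Identifying repeated points does not increase the weight, so $\sum_A|c_{\mathbf x}(A)|\le\Lambda$. Parseval's identity gives $\sum_Ac_{\mathbf x}(A)^2\le1$. With $c(A)=\mathbf E_{\mathbf x}[c_{\mathbf x}(A)]$, we have $Q(F)=\sum_Ac(A)F_A$.

Let $\mathbf x'$ be an independent copy of $\mathbf x$. The sum $\sum_{A\ne\emptyset}c_{\mathbf x}(A)c_{\mathbf x'}(A)$ is at most 1, and it vanishes unless the two tuples share a point. They share a point with probability at most $k^2/b$. Taking expectations gives $\sum_{A\ne\emptyset}c(A)^2\le k^2/b$.

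Applying Lemma 5.1 to the cross terms $F_AF_{A'}=F_{A\triangle A'}$, we obtain
$$\mathbf E_F\big[(Q(F)-c(\emptyset))^2\big]\le\frac{k^2}b+\Lambda^2e^{-r/64}.\tag{2}$$

Let the oracle answer $c(\emptyset)$ whenever that answer is valid. Fix the learner's coins, and consider the run in which every query receives its own value $c(\emptyset)$. The queries and the hypothesis $h$ of this run do not depend on $F$. The correlation $\mathbf E_x[h(x)F(x)]$ is the value of one further query, with one point, weight 1 and $c(\emptyset)=0$.

By (2), Markov's inequality and a union bound, all $q+1$ values are within $\tau$ of their constant terms, except with the stated probability. When they are, the actual run equals this run, and $h$ has accuracy at most $(1+\tau)/2$.

Finally, $b=2^N$ because $n=1$. For an efficient learner and $r=\omega(\log N)$, the probability bound is therefore $N^{-\omega(1)}$ for every inverse polynomial $\tau$. ∎

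## 6 A lower bound for all efficient algorithms

We construct an expander whose edges are indexed by $[b]$, such that every output of Goldreich's generator is the truth table of a Majority of Parity of $b$-literals.

### 6.1 Parameters and hash functions

Suppose a learner contradicts Theorem 1.4. Fix a constant $\delta$ with $(1-\delta)(1-\epsilon)>1/2$. Let $C$ be an integer such that learning and evaluating the hypothesis take at most $N^C$ steps for large $N$. Define the constants
$$E=\lceil2/\eta\rceil,\quad B=E(C+1),\quad a=5B,\quad\rho=\frac1{3(C+1)},\quad A=\frac{40}\rho.$$
Apply Assumption 2.5 with $c=AB+1$ to obtain a predicate $P$ of arity
$$d\ge\max\{120a(a+1)/\rho,\ 2000c\}.$$

Let $\nu$ be large, put $M=\nu^A$, and choose a prime $b\in(M^B,2M^B]$. Put $n=\lceil M^E/\log b\rceil$, so that $M^E\le N\le2M^E$. Our targets depend only on the first variable, which we call $x$.

For $z\ne0$, let $\pi_z(x)=\lfloor M(zx\bmod b)/b\rfloor\in[M]$. Any Boolean function of $\pi_z(x)$ is a Parity of at most $M$ $b$-literals, with one literal for each value mapped to $-1$.

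**Lemma 6.1.** *There are $a\nu$ maps of this form, denoted $\pi_1,\dots,\pi_{a\nu}$, such that any two distinct points agree under at most $a$ of them.*

*Proof.* If $\pi_z(x)=\pi_z(x')$, then $z(x-x')$ is within $b/M$ of a multiple of $b$. For $x\ne x'$ and random $z$, this has probability at most $3/M$. With independent multipliers, the lemma fails with probability at most
$$b^2(3a\nu/M)^{a+1}\le4M^{2B}M^{-(5B+1)/2}<1.\qquad∎$$

### 6.2 Constructing the expander

Call a nonempty set $X\subseteq[b]$ *crowded* if every $x\in X$ has more than $d/20$ indices $j\le d$ at which $\pi_j(x)=\pi_j(x')$ for some other $x'\in X$.

**Lemma 6.2.** *For $k\le\nu$, there are at most $b^{\rho k/3}$ crowded sets of size $k$.*

*Proof.* Let $X$ be such a set and let $x\in X$. Choose one partner $x'$ for each index at which $x$ collides. By Lemma 6.1, each partner is chosen at most $a$ times. So $x$ has more than $d/(20a)$ distinct partners, attached to distinct indices.

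Order $X$ at random, and call $x$ *free* if at most $a$ of its partners precede it. This has probability at most $20a(a+1)/d\le\rho/6$. Hence some ordering has at most $\rho k/6$ free elements.

By Lemma 6.1, an element that is not free is determined by $a+1$ pairs, each consisting of an index and the position of an earlier partner. We can thus describe $X$ by the positions and values of its free elements, together with these pairs. The number of descriptions is at most
$$2^k\,b^{\rho k/6}\,(d\nu)^{(a+1)k}\le b^{\rho k/3},$$
since $a+1\le6B$ and $b^{\rho/6}\ge\nu^{40B/6}$. ∎

We now break up the crowded sets with a colouring, obtained by tabulation hashing as in [Si]. Put $m=\lceil\rho\log b\rceil$. Define $H:[b]\to\{-1,1\}^m$ by
$$H_i(x)=\prod_{j\le a\nu}U_{ij}(\pi_j(x)),$$
where the $U_{ij}:[M]\to\{-1,1\}$ are independent random tables.

Among any $k\le\nu$ points, each has an index $j$ at which it differs from all the others, because $(k-1)a<a\nu$. Their colours are therefore independent and uniform.

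A crowded set has size $k\ge2$. If $k\le\nu$, it is monochromatic with probability $2^{-m(k-1)}\le b^{-\rho k/2}$. Since $\sum_{k\ge2}b^{-\rho k/6}<1$, Lemma 6.2 lets us fix $H$ with no monochromatic crowded set of size at most $\nu$.

**Lemma 6.3.** *There is a map $R$ into $[\nu]$ such that the edges*
$$e_x=\big(R(H(x),j,\pi_j(x))\big)_{j=1}^d,\qquad x\in[b],$$
*form an expander.*

*Proof.* We first show that any $k\le\nu$ points give at least $0.95dk$ distinct triples $(H(x),j,\pi_j(x))$ with $j\le d$. Different colours give disjoint triples, so consider one colour. Its points do not form a crowded set, so one of them has at least $0.95d$ triples of its own. Remove that point and repeat.

Next, take $d$ disjoint subsets of $[\nu]$, each of size $\lfloor\nu/d\rfloor$. Let $R$ map each triple with middle entry $j$ to an independent uniform element of the $j$th subset. Every edge then has distinct vertices.

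Fix $k\le\nu^{0.99}$ points and reveal the images of their distinct triples one at a time. Each image repeats an earlier one with conditional probability at most $2d\nu^{-0.01}$. Expansion can fail only if there are at least $dk/20$ repeats. As $b\le2\nu^{c-1}$ and $d\ge2000c$, the total failure probability is at most
$$\sum_{k\ge1}\Big(b\,2^d\,(2d\nu^{-0.01})^{d/20}\Big)^k=O(1/\nu)<1.\qquad∎$$

### 6.3 From a learner to a distinguisher

*Proof of Theorem 1.4.* The expander has $b\le\nu^c$ edges. On seed $y$, the generator outputs the truth table of $f_y(x)=P(y|_{e_x})$. Put $V_{w,j}(x)=y_{R(w,j,\pi_j(x))}$. Then
$$2^{m+d}f_y(x)=\sum_{w\in\{-1,1\}^m}\ \sum_{u\in\{-1,1\}^d}P(u)\prod_{i\le m}\big(1+w_iH_i(x)\big)\prod_{j\le d}\big(1+u_jV_{w,j}(x)\big),$$
because only the term with $w=H(x)$ and $u=y|_{e_x}$ is nonzero.

Expanding the products gives $4^{m+d}=O(M^{2E/3})\le N$ summands, each with values in $\{-1,1\}$. Each summand is a product of Boolean functions of the individual values $\pi_1(x),\dots,\pi_{a\nu}(x)$. After merging factors with the same $\pi_j$, it is a Parity of at most $a\nu M\le M^2\le N^\eta$ literals. So $f_y$ belongs to the class in Theorem 1.4.

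Given a string $Y\in\{-1,1\}^b$, run the learner, answering each query with the entry of $Y$ at its first coordinate. Evaluate the hypothesis at a fresh uniform point, and accept if it predicts the corresponding entry of $Y$. Reject if the simulation exceeds $N^C$ steps.

If $Y$ is an output of the generator, we accept with probability at least $(1-\delta)(1-\epsilon)$. If $Y$ is uniform, the tested entry was queried with probability at most $N^C/b=o(1)$, so we accept with probability at most $1/2+o(1)$. Fixing the coins gives a circuit of size $\mathrm{poly}(\nu)$ with constant advantage for all large $\nu$. This contradicts Assumption 2.5. ∎

## 7 Conclusions and future work

For statistical learners, the $O(\log N/\log\log N)$ fan-in bound of [AS] can be improved by a factor of $\Theta(\log\log N)$ and no more. For unrestricted learners, our lower bound is conditional and leaves open the range between $\omega(\log N)$ and $N^{o(1)}$. Algorithms that store and reuse individual labels, such as Gheorghiu's recent Cartesian grid method [Gh], fall outside Definition 2.1. Is the random Parity of Section 5 pseudorandom against all efficient classical algorithms once $r=\omega(\log N)$? If so, the logarithmic threshold holds for every classical learner.
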